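\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On proximal gradient mapping and the decay of its norm\\ via an affine identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Zhang extended a potential function analysis of gradient descent to proximal gradient descent by means of two properties, norm monotonicity and refined descent. We derive both, with the same constants and step sizes, from one observation: two quadratic models with the same curvature differ by an affine function. The proofs start from the definitions and use no cocoercivity, interpolation inequality, or nonexpansiveness. We also give a short proof of their accelerated convergence theorem and supply a condition missing from its statement.
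\end{abstract}

\section{Introduction}
A first-order method needs a measure of progress that can be evaluated without knowing the solution. In smooth optimization the norm of the gradient serves this purpose \cite{Nes12}, and Diakonikolas and Wang \cite{DW} showed how to control it with potential functions. In composite optimization the same role is played by the norm of the proximal gradient mapping.

Chen and Zhang \cite{CZ} carried the analysis of \cite{DW} over to the composite setting. Their main result consists of two one-step estimates, norm monotonicity and refined descent, and the resulting potential function for proximal gradient descent. They also prove a faster rate for an accelerated scheme. The two estimates first appeared in \cite{ZZ}, and related ones are in \cite{THG,TV}. Their proofs rest on nontrivial consequences of smoothness and strong convexity. Norm monotonicity needs strengthened cocoercivity, two-sided bounds on gradient differences, and a case distinction on the step size. Refined descent needs the interpolation inequality for smooth strongly convex functions, followed by a completion of squares.

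In this paper we remove these ingredients. We work with the error $e_x$ of the quadratic model used in a proximal gradient step $x\mapsto x^+$. The difference $e_{x^+}-e_x$ is affine, and its slope is the very subgradient that both estimates are about. Bounding this affine function on a sphere gives norm monotonicity. Evaluating it at one point gives refined descent. We prove all four theorems of \cite{CZ} under their original numbers, and no proof relies on a cited result. Two of the printed statements need small corrections, explained in Remarks \ref{rem:square} and \ref{rem:b0}.

Three lines of earlier work are close to ours. First, a two-sided quadratic bound on the Taylor remainder is known to imply a Lipschitz gradient \cite{BAJN}. Wachsmuth and Wachsmuth \cite[Lemma 2.1]{WW} prove this by adding four inequalities on a parallelogram and optimizing a free vector. Our sphere argument is a geometric form of theirs in which the parallelogram is a rectangle and the optimization disappears. Second, $e_x$ is the Bregman distance that arises when the method is viewed as a difference-of-convex algorithm; descent estimates for that algorithm are obtained from interpolation inequalities in \cite{AKZ,RPG}. We instead apply to $e_x$ the gradient-step device from the proof of \cite[Theorem 2.1.5]{Nes04}. Third, inverse cubic rates for the squared norm were obtained for related accelerated schemes in \cite{MS,LSY}, and by performance estimation for the present scheme with initial weight one in \cite{KF}. Here we use the classical test point of \cite{Tseng,CD} and keep the slack term. This shortens the proof in \cite{CZ}, but we claim no new idea for that step; the new simplification is the common derivation in Section \ref{sec:main}.

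Section 2 fixes the setting and introduces the model error. Section 3 proves the two one-step estimates, Section 4 derives the convergence rates, and Section 5 concludes.

\section{Preliminaries}
We work in $\RR^n$ with inner product $\ip{\cdot}{\cdot}$ and induced norm $\|\cdot\|$. We write $d(0,Q):=\inf_{p\in Q}\|p\|$, with the conventions $\inf\emptyset=+\infty$ and $0\cdot(+\infty)=0$.

\subsection{Classes of functions}
Let $L>0$ and $0\le\mu\le L$. As in \cite{CZ}, the class $\mathcal{S}^{1,1}_{\mu,L}(\RR^n)$ consists of the differentiable functions $f$ such that
\begin{equation}\label{eq:class}
(\forall x,z\in\RR^n):\quad \frac{\mu}{2}\|z-x\|^2\le f(z)-f(x)-\ip{\nabla f(x)}{z-x}\le\frac{L}{2}\|z-x\|^2 .
\end{equation}
The proper closed convex functions $g:\RR^n\to(-\infty,+\infty]$ form the class $\Gamma_0(\RR^n)$, and $\partial$ denotes the convex subdifferential.

\subsection{The proximal gradient method}
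The problem is to minimize $\varphi:=f+g$ over $\RR^n$.

\begin{assumption}\label{ass}
\textup{(A)} $f\in\mathcal{S}^{1,1}_{\mu,L}(\RR^n)$. \textup{(B)} $g\in\Gamma_0(\RR^n)$. \textup{(C)} $\varphi$ attains its minimum $\bar\varphi$; we let $x^*$ be any minimizer.
\end{assumption}

\begin{definition}
For $x\in\RR^n$ and $t>0$, the proximal gradient step and the proximal gradient mapping are
$$x^+:=\prox_{tg}(x-t\nabla f(x)),\qquad \cG(x,t):=\frac{x-x^+}{t},$$
where $\prox_{tg}(y)$ is the minimizer of $g+\frac1{2t}\|\cdot-y\|^2$.
\end{definition}

\subsection{The model error}
The step from $x$ replaces $f$ by a quadratic model, whose error at $z$ is
\begin{equation}\label{eq:e}
e_x(z):=f(x)+\ip{\nabla f(x)}{z-x}+\frac1{2t}\|z-x\|^2-f(z).
\end{equation}
In this notation the definition \eqref{eq:class} reads
\begin{equation}\label{eq:ebound}
\frac{1-Lt}{2t}\|z-x\|^2\le e_x(z)\le\frac{1-\mu t}{2t}\|z-x\|^2 .
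\end{equation}
In particular, $e_x\ge0$ whenever $t\le 1/L$.

\section{Properties of proximal gradient mapping}
Throughout this section (A) and (B) hold, and $x\in\RR^n$ and $t>0$ are arbitrary.

\subsection{Basic lemmas}
We need three standard lemmas, each proved in a few lines in the Appendix. The first is the optimality condition of the step.

\begin{lemma}\label{lem:opt}
We have $\partial\varphi=\nabla f+\partial g$ and $s^+:=\cG(x,t)-\nabla f(x)\in\partial g(x^+)$.
\end{lemma}

The second says that no subgradient is shorter than the proximal gradient mapping.

\begin{lemma}\label{lem:short}
We have $\|\cG(x,t)\|\le d(0,\partial\varphi(x))$.
\end{lemma}

The third is the inequality of Beck and Teboulle \cite[Lemma 2.3]{BT} with the model error retained.

\begin{lemma}\label{lem:tan}
For every $z\in\RR^n$,
\begin{equation}\label{eq:tan}
\varphi(z)\ge\varphi(x^+)+\ip{\cG(x,t)}{z-x}+\frac t2\|\cG(x,t)\|^2+e_x(x^+).
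\end{equation}
\end{lemma}

\subsection{Norm monotonicity and refined descent}\label{sec:main}
By Lemma \ref{lem:opt},
$$r:=\frac{x-x^+}{t}+\nabla f(x^+)-\nabla f(x)\in\partial\varphi(x^+).$$
In the difference $e_{x^+}(z)-e_x(z)$, the terms $f(z)$ and $\frac1{2t}\|z\|^2$ cancel. What remains is affine in $z$, with gradient $r$ and with value $-e_x(x^+)$ at $x^+$. This is the identity of the title:
\begin{equation}\label{eq:affine}
(\forall z\in\RR^n):\quad e_{x^+}(z)-e_x(z)=\ip{r}{z-x^+}-e_x(x^+).
\end{equation}

\begin{theorem}[Norm monotonicity]\label{th:mono}
Let $\rho(t):=\max\{|1-Lt|,|1-\mu t|\}$. For every $t>0$,
\begin{equation}\label{eq:mono}
\|\cG(x^+,t)\|\le d(0,\partial\varphi(x^+))\le\rho(t)\|\cG(x,t)\|\le\rho(t)\,d(0,\partial\varphi(x)).
\end{equation}
If $t\le2/L$, then $\rho(t)\le1$ and the chain also holds with $1$ in place of $\rho(t)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:short}, it is enough to prove $\|r\|\le\rho(t)\delta/t$, where $\delta:=\|x-x^+\|=t\|\cG(x,t)\|$. If $\delta=0$, then $r=0$. Otherwise consider the sphere having the segment $[x,x^+]$ as a diameter. For $z$ on this sphere, \eqref{eq:ebound} and Pythagoras' theorem give
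$$|e_{x^+}(z)-e_x(z)|\le\frac{\rho(t)}{2t}\left(\|z-x^+\|^2+\|z-x\|^2\right)=\frac{\rho(t)}{2t}\,\delta^2 .$$
On a sphere of diameter $\delta$, the maximum and minimum of an affine function with gradient $r$ differ by $\delta\|r\|$. Hence $\delta\|r\|\le\rho(t)\delta^2/t$.
\end{proof}

\begin{remark}
Since $tr=(I-t\nabla f)(x)-(I-t\nabla f)(x^+)$, one could instead quote the known fact that $I-t\nabla f$ is $\rho(t)$-Lipschitz. That fact contains the whole difficulty, and its usual proofs go through cocoercivity or second derivatives. The argument above includes its proof.
\end{remark}

The same identity yields the second property.

\begin{theorem}[Refined descent]\label{th:desc}
For $0<t\le1/L$,
\begin{equation}\label{eq:desc}
\varphi(x)\ge\varphi(x^+)+\frac t2\|\cG(x,t)\|^2+\frac{t}{2(1-\mu t)}\|\cG(x^+,t)\|^2 .
\end{equation}
If $\mu t=1$, then $\cG(x^+,t)=0$ by \eqref{eq:mono}, and the last term is read as zero.
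\end{theorem}

\begin{proof}
By \eqref{eq:tan} with $z=x$, we only need $e_x(x^+)$ to be at least the last term. Since $e_x\ge0$, we may assume $\mu t<1$. Evaluating \eqref{eq:affine} at $z=x^++\frac{t}{1-\mu t}r$ and using \eqref{eq:ebound}, we obtain
\begin{equation}\label{eq:gain}
e_x(x^+)\ge\ip{r}{z-x^+}-\frac{1-\mu t}{2t}\|z-x^+\|^2=\frac{t}{2(1-\mu t)}\|r\|^2 .
\end{equation}
Finally, $\|r\|\ge\|\cG(x^+,t)\|$ by Lemma \ref{lem:short}.
\end{proof}

\begin{remark}
The two special cases listed in \cite[Theorem 3.2]{CZ} follow by taking $\mu=0$, and then also $g\equiv0$. Note too that comparing \eqref{eq:gain} with the upper bound on $e_x(x^+)$ in \eqref{eq:ebound} gives $\|r\|\le(1-\mu t)\|\cG(x,t)\|$. Thus, for the step sizes $t\le1/L$ used below, the single line \eqref{eq:gain} delivers both properties. The sphere is needed only for longer steps.
\end{remark}

\section{Small norm of proximal gradient mapping}
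We now turn to convergence rates, first without and then with acceleration.

\subsection{Proximal gradient descent}

\begin{theorem}\label{th:pg}
Let Assumption \ref{ass} hold, let $t=\eta/L$ with $0<\eta\le1$, and let $x^{k+1}=x^k-t\,\cG(x^k,t)$ with $x^0$ arbitrary. Then
$$\cC_k:=tk\|\cG(x^k,t)\|^2+\varphi(x^k)-\bar\varphi\qquad(k\ge0)$$
is nonincreasing, and for $k\ge1$,
\begin{equation}\label{eq:pg}
\|\cG(x^k,t)\|^2\le\frac{L(\varphi(x^0)-\bar\varphi)}{\eta k}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\gamma_k:=\|\cG(x^k,t)\|^2$. Theorem \ref{th:mono} gives $\gamma_{k+1}\le\gamma_k$, and so Theorem \ref{th:desc} gives $\varphi(x^{k+1})+t\gamma_{k+1}\le\varphi(x^k)$. Adding $tk$ times the first inequality to the second yields $\cC_{k+1}\le\cC_k$. Hence $tk\gamma_k\le\cC_k\le\cC_0$.
\end{proof}

\begin{remark}\label{rem:square}
The square in \eqref{eq:pg} is missing from the statement in \cite{CZ}, though present in the proof. Without it the bound fails for $f(x)=x^2/2$, $g\equiv0$, $L=1$, $\eta=1/2$, $x^0=1/4$ and $k=1$.
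\end{remark}

\subsection{Accelerated norm minimization}
Fix $t=1/L$. Take weights $b_0>0$ and $b_k\ge0$, and put $B_k:=b_0+\dots+b_k$. Starting from any $v^0=x^0$ and writing $G_k:=\cG(x^k,1/L)$, the scheme of \cite{CZ} is
\begin{equation}\label{eq:APG}\tag{APG}
y^k=x^k-\frac1LG_k,\qquad v^{k+1}=v^k-\frac{b_k}{L}G_k,\qquad x^{k+1}=\frac{B_ky^k+b_{k+1}v^{k+1}}{B_{k+1}} .
\end{equation}
Since $y^k=(x^k)^+$, the gap $\Delta_k:=\varphi(y^k)-\bar\varphi$ is finite. We use the potential
$$\cE_k:=B_k\Delta_k+\frac L2\|v^{k+1}-x^*\|^2\qquad(k\ge-1).$$
Here and below $B_{-1}:=0$, and terms with this factor are omitted.

\begin{lemma}\label{lem:step}
Under Assumption \ref{ass}, the iterates of \eqref{eq:APG} satisfy, for every $k\ge0$,
\begin{equation}\label{eq:step}
\cE_k+\frac{B_k-b_k^2}{2L}\|G_k\|^2\le\cE_{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $z:=(B_{k-1}y^{k-1}+b_kx^*)/B_k$. Then $B_k(x^k-z)=b_k(v^k-x^*)$, and convexity gives $B_k(\varphi(z)-\bar\varphi)\le B_{k-1}\Delta_{k-1}$. Apply \eqref{eq:tan} with $x=x^k$, drop $e_{x^k}(y^k)\ge0$, and multiply by $B_k$:
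$$B_k\Delta_k\le B_{k-1}\Delta_{k-1}+b_k\ip{G_k}{v^k-x^*}-\frac{B_k}{2L}\|G_k\|^2 .$$
Now add the identity
\[\frac L2\|v^{k+1}-x^*\|^2=\frac L2\|v^k-x^*\|^2-b_k\ip{G_k}{v^k-x^*}+\frac{b_k^2}{2L}\|G_k\|^2 .\qedhere\]
\end{proof}

\begin{theorem}\label{th:apg}
Let Assumption \ref{ass} hold, let $a_0\ge0$, and let $0\le a_k\le\frac{B_k-b_k^2}{2L}$ for $k\ge1$. Put
$$\tilde\cC:=a_0\|G_0\|^2+b_0(\varphi(y^0)-\bar\varphi)+\frac L2\|x^*-v^0\|^2 .$$
If $b_0\le1$, then for every $k\ge0$,
\begin{equation}\label{eq:apg}
\varphi(y^k)-\bar\varphi\le\frac{\tilde\cC}{B_k}\qquad\text{and}\qquad\sum_{i=0}^ka_i\|G_i\|^2\le\tilde\cC .
\end{equation}
For arbitrary $b_0>0$, these bounds hold with $v^1$ in place of $v^0$ in $\tilde\cC$. In particular, the choice $b_k=\frac{k+1}4$, $B_k=\frac{(k+1)(k+2)}8$, $a_k=\frac{(k+1)^2}{32L}$ for $k\ge1$ is admissible and gives
\begin{equation}\label{eq:rates}
\varphi(y^k)-\bar\varphi\le\frac{8\tilde\cC}{(k+1)(k+2)},\qquad
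\min_{0\le i\le k}\|G_i\|^2\le\frac{192L\tilde\cC}{(k+1)(k+2)(2k+3)} .
\end{equation}
\end{theorem}

\begin{proof}
Summing \eqref{eq:step} over the indices $1,\dots,k$ gives
$$B_k\Delta_k+\sum_{i=0}^ka_i\|G_i\|^2\le a_0\|G_0\|^2+\cE_0 .$$
The right side is $\tilde\cC$ with $v^1$ in place of $v^0$. If $b_0\le1$, then \eqref{eq:step} at index $0$ gives $\cE_0\le\cE_{-1}=\frac L2\|v^0-x^*\|^2$, and \eqref{eq:apg} follows.

The particular choice forces $b_0=B_1-b_1=\frac14$, so $B_i-b_i^2=\frac{(i+1)(i+3)}{16}\ge\frac{(i+1)^2}{16}$ for all $i\ge0$. It is therefore admissible, and \eqref{eq:apg} gives the first rate. Summing \eqref{eq:step} over $0,\dots,k$ gives
$$\frac1{32L}\sum_{i=0}^k(i+1)^2\|G_i\|^2\le\cE_{-1}\le\tilde\cC ,$$
which implies the second rate because $\sum_{i=0}^k(i+1)^2=(k+1)(k+2)(2k+3)/6$.
\end{proof}

\begin{remark}\label{rem:b0}
The statement in \cite{CZ} has the weaker factor $k+3$ in place of $2k+3$. It also leaves $b_0$ unrestricted, although the telescoping sum in its proof produces $v^1$ rather than $v^0$. With $v^0$, some restriction is necessary. Take $f(x)=x^2/2$, $g\equiv0$, $L=1$, $x^0=1$, $(b_0,b_1)=(4,1)$ and $(a_0,a_1)=(0,2)$. Then $y^0=0$, $v^1=-3$ and $x^1=-3/5$, so $a_1\|G_1\|^2=18/25>1/2=\tilde\cC$. Our condition $b_0\le1$ is just the requirement $b_k^2\le B_k$ at $k=0$.
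\end{remark}

\begin{remark}
The term dropped in Lemma \ref{lem:step} gives more. By \eqref{eq:gain} with $\mu=0$, we may add $\frac{B_k}{2L}d(0,\partial\varphi(y^k))^2$ to the left side of \eqref{eq:step}. Hence, if $b_i^2\le B_i$ for all $i\ge0$,
$$\sum_{i=0}^kB_i\,d(0,\partial\varphi(y^i))^2\le L^2\|x^0-x^*\|^2 .$$
This covers the case $b_i^2=B_i$, where Theorem \ref{th:apg} forces $a_i=0$ for $i\ge1$ and \eqref{eq:APG} is FISTA with step $1/L$ \cite[Section 3]{KF}. In that case $b_0=1$ and $b_i^2-b_i=b_{i-1}^2$, so $b_i\ge(i+2)/2$ and $B_i\ge(i+1)(i+2)/4$. Therefore
$$\min_{0\le i\le k}d(0,\partial\varphi(y^i))^2\le\frac{12L^2\|x^0-x^*\|^2}{(k+1)(k+2)(k+3)} .$$
For $g\equiv0$, a bound of this kind is due to Kim and Fessler \cite{KF2}. The composite bound in \cite[Theorem 5.1]{LSY} concerns the extrapolated points and requires a step smaller than $1/L$.
\end{remark}

\section{Concluding remarks}
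Norm monotonicity and refined descent are two bounds on the slope of the affine function \eqref{eq:affine}, and both follow directly from the inequalities that define the function class. The accelerated rates of \cite{CZ} need only the sign of the model error. Keeping its size gives a stationarity bound even when the weights leave no slack.

\section*{Appendix: Proofs of the basic lemmas}

\noindent\textbf{Proof of Lemma \ref{lem:opt}.}
Let $h$ be convex and differentiable. Adding subgradient inequalities shows $\nabla h+\partial g\subseteq\partial(h+g)$. Conversely, if $p\in\partial(h+g)(u)$, then convexity of $g$ gives, for all $z$ and $0<\lambda\le1$,
$$\lambda\ip{p}{z-u}\le h(u+\lambda(z-u))-h(u)+\lambda(g(z)-g(u)).$$
Dividing by $\lambda$ and letting $\lambda\downarrow0$ shows $p-\nabla h(u)\in\partial g(u)$. The choice $h=f$ gives the first claim. The choice $h=\frac1{2t}\|\cdot-x+t\nabla f(x)\|^2$, $u=x^+$, $p=0$ gives the second. \qed

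\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:short}.}
Write $G=\cG(x,t)$ and let $p\in\partial\varphi(x)$. Then $p-\nabla f(x)\in\partial g(x)$ and $G-\nabla f(x)\in\partial g(x^+)$. The two subgradient inequalities add up to $\ip{p-G}{x-x^+}\ge0$. Since $x-x^+=tG$, we get $\|G\|^2\le\ip pG\le\|p\|\|G\|$. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:tan}.}
Write $G=\cG(x,t)$. Convexity of $f$ and the inclusion $s^+\in\partial g(x^+)$ give
$$\varphi(z)\ge f(x)+\ip{\nabla f(x)}{z-x}+g(x^+)+\ip{s^+}{z-x^+}.$$
The right side is affine in $z$ with gradient $G$. By \eqref{eq:e}, its value at $x^+$ is $\varphi(x^+)+e_x(x^+)-\frac t2\|G\|^2$. The right side of \eqref{eq:tan} has the same gradient and the same value at $x^+$, so the two coincide. \qed

\end{document}
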